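\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\numberwithin{equation}{section}

\title{Exact analysis of polling systems\\ with retrials and general glue periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cyclic gated polling systems with Poisson arrivals, exponential retrial times and glue periods, under a total load less than one. Earlier exact analyses of the station sizes assume constant or exponential glue periods. We allow arbitrary glue period distributions with positive finite means. A steady-state station size has a finite moment of order $r>0$ if and only if all service, switchover and glue times have finite moments of order $r+1$. The finite integer moments are computed by an iteration with an explicit geometric rate. For service in the order in which customers become glued, we obtain the same results for the waiting time, together with its Laplace--Stieltjes transform.

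Under finite second moments, the mean waiting times at the $N$ stations follow from $N$ linear equations with explicit coefficients. Their sum is the known pseudo conservation law. Finally, if the total mean switchover time is positive, we prove that the unconstrained problem of choosing glue periods to minimize a weighted sum of the approximate mean waiting times of Abidini et al.\ has a unique solution.
\end{abstract}

\section{Introduction}

This paper concerns a single server that visits several stations in turn, where customers can enter a queue only during a short window before the visit. The window is called a glue period. A customer who misses it goes into an orbit and tries again later. Our aim is an exact performance analysis that places no restriction on the shape of the glue period distributions.

The model comes from optical switching. A packet that cannot be transmitted circulates in a fiber delay loop, which corresponds to the orbit. Slowing the light shortly before a port is served corresponds to the glue period. A glue period can also be read as a time window in which service may be reserved.

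Boxma and Resing \cite{BR} introduced the model with constant glue periods, and Abidini, Boxma and Resing \cite{ABR} derived the generating functions and means of the station sizes for $N$ stations. Also for constant glue periods, Abidini, Dorsman and Resing \cite{ADR} obtained heavy traffic limits, and Kim and Kim \cite{KK} found the transform, mean and variance of the waiting time. Random glue periods are harder, because one random variable affects all customers in an orbit simultaneously; see Remark 2 of \cite{ABR}.

The work closest to ours is that of Abidini, Boxma, Kim, Kim and Resing \cite{ABKKR}. Their main result is a convergent iteration for the moments of the station sizes when glue periods are \emph{exponential}. They remark that the method should extend to phase-type distributions. For general glue periods they obtain one weighted sum of the mean waiting times, a pseudo conservation law, and they approximate the individual means. They leave open the waiting time distribution and the uniqueness of the unconstrained optimal glue periods.

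For arbitrary glue period distributions with positive finite means, we prove the following.
\begin{itemize}
\item Theorems \ref{T1} and \ref{T2} give all finite joint integer moments of the station sizes. They also give a necessary and sufficient condition for finiteness, and an explicit convergence rate. Even for exponential glue periods, \cite{ABKKR} has neither the condition nor the rate.
\item Theorem \ref{T3} gives the transform and the finite integer moments of the waiting time, for service in order of sticking.
\item Theorem \ref{T4} splits the pseudo conservation law into $N$ equations that determine the individual mean waiting times, assuming finite second moments. For constant glue periods it is an explicit integral formula.
\item Theorem \ref{T5} answers the uniqueness question when the total mean switchover time is positive. It concerns the objective of \cite{ABKKR}, which is built from their approximation. That objective is exact when the weights are proportional to the loads.
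\end{itemize}

Several ingredients have precedents. The branching structure of polling systems is due to Resing \cite{Resing}, and Vatutin \cite{Vatutin} studied it in a random environment. Describing the system by lengths of time, in place of customer counts, goes back to the station time method \cite{FA}; see \cite{FiemsAltman} for related stochastic recursions. Levy \cite{Levy} used a contraction argument for second moments in ordinary polling systems. Moment criteria are known for multitype branching processes in a fixed environment \cite{KW}, and, for the second moment, for binomial-exhaustive polling \cite{HDP}. For ordinary polling systems, Sarkar and Zangwill \cite{SZ} reduced the mean waiting times to $N$ linear equations. Our transform calculation is in the spirit of the descendant set and individual station techniques \cite{KLS,SLK}. The additional difficulty here is that a random glue period produces noise proportional to the orbit size.

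Section \ref{S2} describes the model. Section \ref{S3} treats the station sizes. Section \ref{S4} treats the waiting times, numerical examples and the optimization problem. Section \ref{S5} mentions open questions.

\section{The model}\label{S2}

One server visits stations $1,\dots,N$ cyclically; indices are taken modulo $N$. \emph{Stage $i$} consists of a glue period $G_i$, a visit to station $i$, and a switchover time $S_i$, in this order. A \emph{cycle} consists of $N$ consecutive stages.

Type-$i$ customers arrive in a Poisson stream of rate $\lambda_i>0$ and have service times distributed as $B_i$. One who arrives or retries during a glue period of station $i$ sticks in its queue. At any other time the customer joins, or stays in, orbit $i$. Each customer in that orbit retries at rate $\nu_i>0$. A visit serves exactly the customers who stuck in the preceding glue period, in their order of sticking. This order has no effect on station sizes or mean waiting times.

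All arrival streams, retrial clocks, service times, glue periods and switchover times are independent. The variables $B_i,G_i,S_i$ have arbitrary distributions on $[0,\infty)$ with finite means, and $\E B_i>0$, $g_i:=\E G_i>0$. A tilde denotes a Laplace--Stieltjes transform (LST). Put $\rho_i=\lambda_i\E B_i$, and assume throughout that $\rho=\sum_i\rho_i<1$. Define
\[
c=\frac{\sum_i(g_i+\E S_i)}{1-\rho},\quad Q_i=e^{-\nu_iG_i},\quad q_i=\E Q_i,\quad p_i=1-q_i,\quad m_i=\frac{c-g_i}{p_i}.
\]
For real $r\ge1$ let
\[
\theta_r=\max_i\E\big[(\rho+(1-\rho)Q_i)^r\big]\le\theta_1=1-(1-\rho)\min_ip_i<1,
\]
and let $(\mathrm C_r)$ be the condition
\[
\E[B_i^r+G_i^r+S_i^r]<\infty\quad\text{for all }i.
\]

In steady state, $\bm X^{(i)}$ is the vector of orbit sizes at the start of stage $i$. At an arbitrary time, $\bm M^o$ is the vector of orbit sizes, $\Upsilon$ is the number of glued customers whose service has not begun, and $M_j$ is the total number of type-$j$ customers. The time from the arrival of a type-$j$ customer to the start of its service is $W_j$.

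We write $\bm e_i$ for a unit vector, $\bm 1$ for the vector of ones, and $\|\bm x\|=\sum_j\rho_j|x_j|$. For a multi-index $\bm l$ put $|\bm l|=\sum_jl_j$, $\bm x^{\bm l}=\prod_jx_j^{l_j}$ and $(\bm x)_{\bm l}=\prod_j(x_j)_{l_j}$, where $(x)_l$ is a falling factorial. Finally, $[Y]_r=(\E|Y|^r)^{1/r}$, and $K$ is a finite constant that may change between occurrences. We use the marking theorem and the Mecke formula for Poisson processes \cite{LP}.

\section{Station sizes for general glue periods}\label{S3}

We show that the orbit sizes are conditionally Poisson, and then study their random parameters.

\subsection{Analysis at embedded epochs}

Let $J_i$ be a compound Poisson process with rate $\lambda_i$ and jumps distributed as $B_i$, independent of $G_i$ and $S_i$. For $\bm x\in[0,\infty)^N$ define
\begin{equation}\label{step}
\begin{gathered}
A(t)=t+(1-e^{-\nu_it})x_i,\quad A=A(G_i),\quad V=J_i(A),\quad D=G_i+V+S_i,\\
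\bm x'=\bm x+D\bm 1-A\bm e_i.
\end{gathered}
\end{equation}
Thus $x_i'=Q_ix_i+V+S_i$, and $x_j'=x_j+D$ for $j\ne i$. Applying \eqref{step} stage after stage, with independent inputs, defines a Markov chain $\bm\Lambda$. Its linear part is given by the nonnegative random matrices
\[
R_i\bm x=\bm x+(1-Q_i)x_i\bm d_i,\qquad \bm d_i=\rho_i\bm 1-\bm e_i .
\]
Put $\bar R_i=\E R_i$ and $Z_i=\rho+(1-\rho)Q_i$.

\begin{lem}\label{L1}
Each $R_i$ is nonexpansive in $\|\cdot\|$. The product $R$ of these matrices over a cycle satisfies $\|R\bm x\|\le\sum_j\rho_jZ_jx_j$ for $\bm x\ge\bm0$.
\end{lem}
\begin{proof}
For $\bm x\ge\bm0$ we have $\|R_i\bm x\|=\|\bm x\|-(1-\rho)(1-Q_i)\rho_ix_i$. Since $R_i$ is nonnegative, this gives the first claim. The other matrices do not decrease coordinate $i$, so it is at least $x_i$ when $R_i$ is applied. Summing the decrements gives the second claim.
\end{proof}

\begin{prop}\label{P1}
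\begin{itemize}
\item[(i)] Observed at the start of stage $i$, the chain converges from every initial state to a stationary vector $\bm\Lambda^{(i)}$. Under $(\mathrm C_r)$, $r\ge1$, we have $\E\|\bm\Lambda^{(i)}\|^r<\infty$.
\item[(ii)] The polling system has a unique steady state. It can be constructed jointly with the stationary chain so that $V$ and $D$ are the visit and stage lengths. At the start of a stage, given the chain so far and the past glue periods, switchover times, sticking epochs and service times, the orbit sizes are independent Poisson variables with means $\lambda_j\Lambda_j$.
\item[(iii)] The mean cycle length is $c$. In every stage $\E A=c$, and $\E\Lambda_i^{(i)}=m_i$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Run \eqref{step} from $\bm x$ and $\bm y$ with the same $G_i,S_i,J_i$. Given $G_i$, the two visit lengths have mean absolute difference $\rho_i(1-Q_i)|x_i-y_i|$. Hence $\E|\bm x'-\bm y'|\le\bar R_i|\bm x-\bm y|$ componentwise. By Lemma \ref{L1}, a cycle contracts the Wasserstein-1 distance for $\|\cdot\|$ by the factor $\theta_1$. Banach's theorem gives a stationary law with finite mean, and convergence to it.

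Assume $(\mathrm C_r)$. By the law of large numbers in $L^r$, for every $\delta>0$ there is a $K$ with $[J_i(a)-\rho_ia]_r\le\delta a+K$ for all $a\ge0$. Moreover $A\le G_i+x_i$ and
\[
\bm x'-R_i\bm x=\big((1+\rho_i)G_i+S_i+V-\rho_iA\big)\bm1-G_i\bm e_i .
\]
So for every $\delta>0$ there is a $K$ with $[\|\bm x'-R_i\bm x\|]_r\le\delta\|\bm x\|+K$. Apply this $N$ times, using nonexpansiveness. The state $\bm x^*$ after a cycle then satisfies a bound of the same form for $[\|\bm x^*-R\bm x\|]_r$. Lemma \ref{L1} and Minkowski's inequality give
\[
[\|\bm x^*\|]_r\le(\theta_r^{1/r}+\delta)\|\bm x\|+K .
\]
Choose $\delta<1-\theta_r^{1/r}$. The chain started at $\bm0$ is then bounded in $L^r$, and Fatou's lemma applies.

(ii) Suppose the Poisson property holds at the start of stage $i$, with $\bm\Lambda=\bm x$. Mark each customer in orbit $i$ with its next retrial time. These times form a Poisson process of intensity $\lambda_ix_i\nu_ie^{-\nu_it}$. Add the fresh arrivals. Given $G_i$, the sticking epochs then form a Poisson process on $[0,G_i]$ with mean function $\lambda_iA(t)$. Thus the work that sticks by time $t$ can be represented as $J_i(A(t))$.

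Given $G_i$, the number left in orbit $i$ is Poisson with mean $\lambda_iQ_ix_i$. It is independent of the sticking epochs, the service times and $S_i$. So are the other orbits, and so are the arrival streams that feed the orbits during the stage. Conditioning on these observations therefore leaves independent Poisson orbit sizes at the end of the stage, with means $\lambda_jx_j'$.

Starting from $\bm\Lambda^{(1)}$ now gives a stationary system. The orbit sizes at cycle starts form a Markov chain that can reach the empty state from every state in one cycle. Its stationary law is therefore unique.

(iii) Sum the expectations of \eqref{step} over a cycle. Coordinate $j$ shows that $\E A$ in stage $j$ equals the mean cycle length. Since $\E D=g_i+\rho_i\E A+\E S_i$, this length is $c$. Finally, $\E A=g_i+p_i\E\Lambda_i^{(i)}$.
\end{proof}

From now on, $A,V,D$ and $\bm\Lambda'$ in stage $i$ refer to \eqref{step} with $\bm x=\bm\Lambda^{(i)}$. Let $L_i(\bm u)=\E e^{-\bm u\cdot\bm\Lambda^{(i)}}$. By Proposition \ref{P1}, the generating function of $\bm X^{(i)}$ is $L_i$ evaluated at $u_j=\lambda_j(1-z_j)$.

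For $s\ge0$ and $\bm u\ge\bm0$ put $\bar u=\sum_ju_j$, $\psi_i(s)=\lambda_i(1-\tilde B_i(s))$, and
\begin{align*}
\omega_s&=\tilde S_i(s+\bar u)\exp\{-G_i(s+\bar u-u_i+\psi_i(s+\bar u))\},\\
\bm u_s^*&=\bm u+(1-Q_i)(\psi_i(s+\bar u)-u_i)\bm e_i .
\end{align*}
Then $0\le\omega_s\le1$ and $\bm u^*_s\ge\bm0$. Since $\E e^{-sJ_i(a)}=e^{-a\psi_i(s)}$, \eqref{step} gives
\begin{equation}\label{trans}
\E[e^{-sD-\bm u\cdot\bm x'}\mid G_i]=\omega_se^{-\bm u_s^*\cdot\bm x},\qquad\text{hence}\quad L_{i+1}(\bm u)=\E[\omega_0L_i(\bm u_0^*)].
\end{equation}
Iterating the last equation from the constant function $1$ gives the transforms of the chain started at $\bm0$. These converge to the $L_i$ by Proposition \ref{P1}.

We turn to moments. The moment $\E J_i(a)^k$ is $k!$ times the coefficient of $u^k$ in $\exp(a\lambda_i\sum_{d=1}^ku^d\E[B_i^d]/d!)$. It is a polynomial in $a$ with nonnegative coefficients and leading term $(\rho_ia)^k$. Under $(\mathrm C_{|\bm l|})$ we can therefore expand
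\begin{equation}\label{poly}
\E\Big[(Q_ix_i+V+S_i)^{l_i}\prod_{j\ne i}(x_j+G_i+V+S_i)^{l_j}\Big]=\sum_{|\bm n|\le|\bm l|}t_i(\bm l,\bm n)\bm x^{\bm n}.
\end{equation}
The coefficients $t_i(\bm l,\bm n)$ are nonnegative, and the terms of degree $|\bm l|$ add up to $\E(R_i\bm x)^{\bm l}$. The glue period enters only through the finitely many numbers
\begin{equation}\label{data}
\E[G_i^aQ_i^b]=(-1)^a\tilde G_i^{(a)}(b\nu_i),\qquad a+b\le|\bm l| .
\end{equation}
Put $\mu_i(\bm l)=\E(\bm\Lambda^{(i)})^{\bm l}$. For an array $u$ indexed by $|\bm l|=k$, let
\[
\|u\|_{(k)}=\sum_{|\bm l|=k}\binom k{\bm l}\bm\rho^{\bm l}|u(\bm l)|,\qquad\bm\rho=(\rho_1,\dots,\rho_N).
\]

\begin{thm}\label{T1}
\begin{itemize}
\item[(i)] For real $r\ge1$ and any $i,j$, we have $\E(X_j^{(i)})^r<\infty$ if and only if $(\mathrm C_r)$ holds.
\item[(ii)] Let $k\ge1$ be an integer and assume $(\mathrm C_k)$. Then $\E(\bm X^{(i)})_{\bm l}=\bm\lambda^{\bm l}\mu_i(\bm l)$. Given the moments of lower order, those of order $k$ are the unique solution of
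\begin{equation}\label{mom}
\mu_{i+1}(\bm l)=\sum_{|\bm n|\le k}t_i(\bm l,\bm n)\mu_i(\bm n),\qquad|\bm l|=k,\quad i=1,\dots,N.
\end{equation}
\item[(iii)] In the setting of (ii), start with zero values of order $k$ at station $1$, and sweep repeatedly through \eqref{mom} for $i=1,\dots,N$. The values $\mu_1^{[n]}$ after $n$ sweeps increase to $\mu_1$, and
\[
\|\mu_1-\mu_1^{[n]}\|_{(k)}\le\theta_k^n\,\|\mu_1\|_{(k)} .
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) A Poisson variable with mean $a$ has $r$th moment between $a^r$ and $K(1+a^r)$. Sufficiency thus follows from Proposition \ref{P1}.

Conversely, let $\E(\Lambda_j^{(i)})^r<\infty$, and consider the most recent stage at any station $h$. By \eqref{step}, $\Lambda_j^{(i)}$ is at least the value of $V+S_h$ in that stage, multiplied by an independent copy of $Q_j$ if a glue period of station $j$ has occurred since. So $S_h$ and $V\ge J_h(G_h)$ have finite $r$th moments. As $G_h>0$ with positive probability, $\E B_h^r<\infty$. Jensen's inequality gives $\rho_h^r\E G_h^r\le\E J_h(G_h)^r<\infty$.

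(ii) and (iii). The formula for factorial moments follows from the Poisson property, and \eqref{mom} follows from \eqref{poly}. A sweep is an affine map $u\mapsto Tu+b$ with $T\ge0$ and $b\ge0$. By independence of the stages, $T(\bm l,\bm n)$ is the coefficient of $\bm x^{\bm n}$ in $\E(R\bm x)^{\bm l}$. Hence $\sum_{\bm l}\binom k{\bm l}\bm\rho^{\bm l}T(\bm l,\bm n)$ is the coefficient of $\bm x^{\bm n}$ in $\E(\bm\rho\cdot R\bm x)^k$.

By Lemma \ref{L1}, the linear form $\bm\rho\cdot R\bm x$ has nonnegative coefficients bounded by $\rho_jZ_j$. H\"older's inequality now gives
\[
\sum_{|\bm l|=k}\binom k{\bm l}\bm\rho^{\bm l}T(\bm l,\bm n)\le\binom k{\bm n}\bm\rho^{\bm n}\,\E\prod_jZ_j^{n_j}\le\theta_k\binom k{\bm n}\bm\rho^{\bm n}.
\]
Thus $T$ has norm at most $\theta_k<1$, and the fixed point is unique. The iterates increase because $T,b\ge0$, and $\mu_1-\mu_1^{[n]}=T^n\mu_1$.
\end{proof}

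For $N=1$ we have $T=\theta_k$, so the rate in (iii) is attained.

\subsection{Analysis at arbitrary epochs}

In stage $i$ put $\bm Y(t)=\bm\Lambda^{(i)}+t\bm1-A(t)\bm e_i$ and $\bm Y=\bm Y(G_i)$. Let $I_{g,i}$, $I_{v,i}$ and $I_{s,i}$ indicate that the server is in the glue period, the visit or the switchover of stage $i$. Then $M_j=M_j^o+\Upsilon I_{g,j}+(\Upsilon+1)I_{v,j}$, so the next theorem determines all joint moments of the station sizes.

\begin{thm}\label{T2}
\begin{itemize}
\item[(i)] For real $r>0$ and any $j$, we have $\E M_j^r<\infty$ if and only if $(\mathrm C_{r+1})$ holds.
\item[(ii)] Assume $(\mathrm C_{k+1})$ and let $|\bm l|+b\le k$. With $B_i$ an independent service time,
\begin{align*}
\E[(\bm M^o)_{\bm l}(\Upsilon)_bI_{g,i}]&=\frac{\bm\lambda^{\bm l}\lambda_i^b}{c}\,\E\int_0^{G_i}\bm Y(t)^{\bm l}A(t)^b\,dt,\\
\E[(\bm M^o)_{\bm l}(\Upsilon)_bI_{v,i}]&=\frac{\bm\lambda^{\bm l}\lambda_i^{b+1}}{c}\,\E\int_0^A\!\!\int_0^{B_i}(\bm Y+(J_i(a)+t)\bm1)^{\bm l}(A-a)^b\,dt\,da,\\
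\E[(\bm M^o)_{\bm l}I_{s,i}]&=\frac{\bm\lambda^{\bm l}}{c}\,\E\int_0^{S_i}(\bm Y+(V+t)\bm1)^{\bm l}\,dt .
\end{align*}
The right-hand sides expand into linear combinations of the $\mu_i(\bm n)$ with $|\bm n|\le k+1$. The coefficients involve $G_i$ only through the numbers \eqref{data} of order at most $k+1$.
\end{itemize}
\end{thm}
\begin{proof}
A steady-state expectation equals the expected integral over a cycle, divided by $c$.

(i) Every customer present during a stage is either served in it or is in orbit at its end. The numbers of customers of these two kinds are mixed Poisson. Under $(\mathrm C_{r+1})$ they, and the stage length $D$, lie in $L^{r+1}$ by Proposition \ref{P1}. H\"older's inequality then bounds the expected integral of $M_j^r$ over a stage.

Conversely, suppose that some type of service, glue or switchover period has an infinite moment of order $r+1$. Such periods occur at a positive rate. At time $t$ into one of them, $M_j$ is at least the number of type-$j$ arrivals since it began. The $r$th moment of that number grows like $t^r$, so $\E M_j^r=\infty$.

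(ii) We use the proof of Proposition \ref{P1}(ii). At time $t$ of the glue period, the orbits and the queue are conditionally independent Poisson variables with means $\lambda_jY_j(t)$ and $\lambda_iA(t)$. This gives the first formula.

At time $t$ after the glue period, the orbit means are $\lambda_j(Y_j+t)$, given the service times. This gives the third formula. For the second, identify the glued customers with the jumps of $J_i$ on $[0,A]$. The service of the customer at $a$ begins at time $J_i(a-)$, and the customers in $(a,A]$ wait behind it. Apply the Mecke formula to the sum over these jumps.

The last assertion follows by expanding as in \eqref{poly} and integrating the terms $t^ae^{-a'\nu_it}$ by parts.
\end{proof}

\section{Waiting times for general glue periods}\label{S4}

We first derive the waiting time distribution. We then give a much smaller system of equations for the means, and finally consider the choice of the glue periods.

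\subsection{The waiting time distribution}

Fix a station $j$, and extend the stationary system to the whole time axis. At the start of a stage, define a random measure $\pi$ on ages $a>0$. Its density at $a$ is zero if the instant $a$ time units ago lay in a glue period of station $j$. Otherwise the density is $e^{-\nu_j\Gamma(a)}$, where $\Gamma(a)$ is the total glue time of station $j$ since that instant. This is the probability that an extra customer inserted at that instant is still in orbit.

During stage $i$, with $\delta=\delta_{ij}$ the Kronecker delta, the measure changes according to
\begin{equation}\label{age}
\int\varphi\,d\pi'=Q_i^\delta\int\varphi(a+D)\,\pi(da)+\int_0^{D-\delta G_i}\varphi(a)\,da .
\end{equation}
For $\varphi=1$ this is the recursion for $\Lambda_j$. Iterating it backwards shows that $\pi$ has total mass $\Lambda_j$, because products of independent copies of $Q_j$ tend to zero.

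\begin{prop}\label{P2}
For measurable $\varphi\ge0$, with all quantities referring to stage $j$,
\begin{equation}\label{palm}
\begin{split}
\E\varphi(W_j)=\frac1c\,\E\int_0^{G_j}\Big[&\varphi\big(G_j-t+J_j(A(t))\big)\\
&+\nu_je^{-\nu_jt}\int\varphi\big(a+G_j+J_j(A(t))\big)\,\pi(da)\Big]dt .
\end{split}
\end{equation}
\end{prop}
\begin{proof}
Arrivals are Poisson, so $W_j$ is distributed as the waiting time of an extra customer inserted into the time-stationary system. This customer changes nothing before its own service begins. Thus $c\,\E\varphi(W_j)$ is the expected integral of $\varphi$ of its waiting time over the insertion instants in one cycle.

Split this integral according to the cycle in which the customer sticks, and shift each term by stationarity. We obtain an integral over all insertion instants, restricted to sticking in one given glue period. A customer sticks at time $t$ of that period in one of two ways. Either it is inserted at that moment, or it is in orbit at the start, with age measure $\pi$, and first retries at $t$. In both cases it then waits for a further time $G_j-t+J_j(A(t))$.
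\end{proof}

For $s>0$, at the start of stage $i$, define
\[
F_i(\bm u)=\E\Big[e^{-\bm u\cdot\bm\Lambda^{(i)}}\!\int e^{-sa}\pi(da)\Big],\quad H_b=\int a^b\pi(da),\quad\eta_i(b,\bm l)=\E[H_b(\bm\Lambda^{(i)})^{\bm l}].
\]

\begin{thm}\label{T3}
\begin{itemize}
\item[(i)] With $\bm u(t)=(1-e^{-\nu_jt})\psi_j(s)\bm e_j$,
\[
\E e^{-sW_j}=\frac1c\,\E\int_0^{G_j}e^{-sG_j-t\psi_j(s)}\big[e^{st}L_j(\bm u(t))+\nu_je^{-\nu_jt}F_j(\bm u(t))\big]dt .
\]
The $L_i$ are given by \eqref{trans}. The $F_i$ are the unique bounded measurable solution of
\begin{equation}\label{Feq}
F_{i+1}(\bm u)=\E[Q_i^\delta\omega_sF_i(\bm u_s^*)]+\frac{L_{i+1}(\bm u)-\E[e^{\delta sG_i}\omega_sL_i(\bm u_s^*)]}{s}.
\end{equation}
Iteration of \eqref{Feq} converges uniformly, with factor $q_j$ per sweep.
\item[(ii)] For real $r>0$, we have $\E W_j^r<\infty$ if and only if $(\mathrm C_{r+1})$ holds.
\item[(iii)] Let $k\ge1$ be an integer and assume $(\mathrm C_{k+1})$. The $\eta_i(b,\bm l)$ with $b+|\bm l|\le k$ are the unique solution of the finite linear system obtained by expanding
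\begin{equation}\label{eta}
\eta_{i+1}(b,\bm l)=\E\Big[(\bm\Lambda')^{\bm l}\Big(Q_i^\delta\sum_{d=0}^b\binom bdD^{b-d}H_d+\frac{(D-\delta G_i)^{b+1}}{b+1}\Big)\Big]
\end{equation}
as in \eqref{poly}. The system can be solved block by block, by sweeps with contraction factor at most $\theta_1$. Formula \eqref{palm} with $\varphi(w)=w^k$ expresses $\E W_j^k$ linearly in these numbers and the $\mu_j(\bm n)$.
\end{itemize}
\end{thm}
\begin{proof}
(i) The transform is \eqref{palm} with $\varphi(w)=e^{-sw}$. Equation \eqref{Feq} follows from \eqref{age} and \eqref{trans}. We have $0\le F_i\le1/s$. Since $0\le\omega_s\le1$, the linear part of \eqref{Feq} has supremum norm at most $1$ for $i\ne j$, and at most $q_j$ for $i=j$.

(ii) A customer who arrives during a service, glue or switchover period waits at least until that period ends. This proves necessity.

Now assume $(\mathrm C_{r+1})$. Choose $\epsilon>0$ with $(1+\epsilon)^Nq_j<1$, and let $\varphi_n(a)=\min(a,n)^r$. Then $\varphi_n(a+D)\le(1+\epsilon)\varphi_n(a)+KD^r$, with $K$ independent of $n$. As $Q_i$ is independent of $\pi$, \eqref{age} gives
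\[
\E\int\varphi_n\,d\pi'\le(1+\epsilon)q_j^\delta\,\E\int\varphi_n\,d\pi+K\E[\Lambda_jD^r]+\E D^{r+1}.
\]
The last two terms are finite by Proposition \ref{P1} and H\"older's inequality. Also $\E\int\varphi_n\,d\pi\le n^r\E\Lambda_j<\infty$. Going once around the cycle and using stationarity, we bound $\E\int\varphi_n\,d\pi$ uniformly in $n$. Hence $\E H_r<\infty$. By \eqref{palm},
\[
c\,\E W_j^r\le\E D^{r+1}+2^r\E[H_r+\Lambda_jD^r]<\infty .
\]

(iii) The $\eta_i(b,\bm l)$ are finite by the proof of (ii), since $a^b\|\bm\Lambda\|^{|\bm l|}\le1+a^k+\|\bm\Lambda\|^k$. Equation \eqref{eta} follows from \eqref{age}. Its expansion contains only the known $\mu_i(\bm n)$ with $|\bm n|\le k+1$, and the $\eta_i(d,\bm n)$ with $d\le b$ and $d+|\bm n|\le b+|\bm l|$.

Order the blocks first by $b$ and then by $|\bm l|$. Within the current block, the coefficient of $\eta_i(b,\bm n)$ is that of $\bm x^{\bm n}$ in $\E[Q_i^\delta(R_i\bm x)^{\bm l}]$. If $|\bm l|\ge1$, the matrix of a sweep is nonnegative and bounded entrywise by the matrix $T$ in the proof of Theorem \ref{T1}. If $\bm l=\bm0$, it is the number $q_j\le\theta_1$. So every block is a contraction. The last claim follows by expanding \eqref{palm}.
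\end{proof}

\subsection{Exact mean waiting times}

Assume $(\mathrm C_2)$ and define
\begin{gather*}
\alpha_i=1-q_i^2+\rho_ip_i^2,\qquad\sigma_i^2=\Var G_i+\Var S_i+c\lambda_i\E B_i^2,\\
\kappa_i=\Var Q_i,\qquad\chi_i=\Cov(G_i,G_i-m_iQ_i),\qquad\tau_i=\Var(G_i-m_iQ_i).
\end{gather*}
We also need the rational functions
\begin{gather*}
h_i(z)=\frac{1-z}{1-q_iz},\qquad f_i(z)=1+\rho_ip_ih_i(z),\\
\Omega(z)=\frac{1-z\prod_lf_l(z)}{1-z},\qquad k_{ij}(z)=\frac{\prod_{j<l<i}f_l(z)}{(1-q_iz)\Omega(z)}.
\end{gather*}
The last product runs over the stations visited strictly between a visit to $j$ and the next visit to $i$. For $i=j$ these are all the other stations. The singularity of $\Omega$ at $1$ is removable, and we show below that $\Omega$ has no zero in $|z|\le1$. Put
\[
\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}|f(e^{\mathrm it})|^2dt,\qquad a_{ij}=\rho_i\alpha_i\langle k_{ij}\rangle,\qquad b_{ij}=\rho_i\alpha_i\langle h_jk_{ij}\rangle .
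\]
Finally, for unknowns $v_1,\dots,v_N$, let
\[
\Delta_i=\alpha_iv_i+2\chi_i-(1-\rho_i)(\tau_i+\kappa_iv_i),\qquad y_i=\rho_i(1+q_i)\chi_i+\rho_i^2(\tau_i+\kappa_iv_i).
\]

\begin{thm}\label{T4}
Under $(\mathrm C_2)$, the $N$ linear equations
\begin{equation}\label{flow}
\rho_i\Delta_i=\sum_ja_{ij}\sigma_j^2+\sum_{j\ne i}(b_{ij}y_j-b_{ji}y_i),\qquad i=1,\dots,N,
\end{equation}
have a unique solution $(v_1,\dots,v_N)$, and
\begin{equation}\label{EW}
\E W_i=\frac{(1+\rho_i)c}{2}+q_im_i+\frac{\Delta_i}{2c}.
\end{equation}
Moreover, $\sum_ia_{ij}=\rho/(1-\rho)$ for every $j$. If all glue periods are constant, then $\Delta_i=\alpha_i\sum_j\sigma_j^2\langle k_{ij}\rangle$.
\end{thm}
\begin{proof}
We show that $v_i=\Var\Lambda_i^{(i)}$ satisfies \eqref{flow} and \eqref{EW}.

\emph{Step 1: a linear recursion.} In stage $i$ put $\bm\xi=\bm\Lambda^{(i)}-\E\bm\Lambda^{(i)}$ and
\[
\varepsilon=G_i-g_i-(Q_i-q_i)\Lambda_i^{(i)},\qquad\zeta=G_i-g_i+S_i-\E S_i+V-\rho_iA .
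\]
Both $\varepsilon$ and $\zeta$ have mean zero given the past, and
\[
\E\zeta^2=\sigma_i^2,\qquad\E[\varepsilon\zeta]=\E[\varepsilon(G_i-g_i)]=\chi_i,\qquad\E\varepsilon^2=\tau_i+\kappa_iv_i .
\]
Here we used $\E(V-\rho_iA)^2=\lambda_i\E[B_i^2]\,\E A$. From \eqref{step},
\begin{equation}\label{lin}
A=c+p_i\xi_i+\varepsilon,\qquad\bm\xi'=\bar R_i\bm\xi+\varepsilon\bm d_i+\zeta\bm1 .
\end{equation}

\emph{Step 2: Little's law.} Consider the type-$i$ customers whose visit has not begun. By the proof of Theorem \ref{T2}, the expected integral of their number over a cycle is $\lambda_i$ times that of a sawtooth process. This process grows at unit rate. At the end of each glue period of station $i$ it drops from $\Lambda_i^{(i)}+G_i$ to $Q_i\Lambda_i^{(i)}$. Waiting during the visit itself contributes $\lambda_i\rho_i\E[A^2]/2$, by Theorem \ref{T2}(ii). Hence
\[
2c\,\E W_i=\E(\Lambda_i^{(i)}+G_i)^2-\E(Q_i\Lambda_i^{(i)})^2+\rho_i\E A^2 .
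\]
The three variables being squared have means $c+q_im_i$, $q_im_i$ and $c$. The second equals the first minus $A$. By \eqref{lin}, their variances are
\[
v_i+\Var G_i,\qquad q_i^2v_i+\Var G_i-2\chi_i+\E\varepsilon^2,\qquad p_i^2v_i+\E\varepsilon^2 .
\]
Substitution gives \eqref{EW}.

\emph{Step 3: the response to one disturbance.} Number the stations so that $j=N$, and fix numbers $\varepsilon,\zeta$. Start from $\varepsilon\bm d_N+\zeta\bm1$ and apply $\bar R_1,\bar R_2,\dots$ cyclically. For $n\ge0$, let $x_{i,n}$ be coordinate $i$ just before the $(n+1)$st application of $\bar R_i$. By Lemma \ref{L1}, $x_{i,n}=O(\theta_1^n)$.

Let $t_{i,n}$ be $\zeta+\rho_N\varepsilon$ plus the sum of the terms $\rho_lp_lx_{l,n'}$ over all earlier applications. The form of the matrices gives
\[
x_{i,n}+p_i\sum_{n'<n}x_{i,n'}=t_{i,n}-\delta_{iN}\varepsilon .
\]
Denote generating functions in $n$ by hats. For $|z|<1$,
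\begin{gather*}
\hat x_i=h_i\hat t_i-\frac{\delta_{iN}\varepsilon}{1-q_Nz},\qquad\hat t_{i+1}=\hat t_i+\rho_ip_i\hat x_i\quad(i<N),\\
\hat t_1=\zeta+\rho_N\varepsilon+z(\hat t_N+\rho_Np_N\hat x_N).
\end{gather*}
Thus $\hat t_{i+1}=f_i\hat t_i$ for $i<N$, and $(1-z)\Omega\,\hat t_1=\zeta+\rho_Nh_N\varepsilon$. For $(\varepsilon,\zeta)=(0,1)$ this gives $(1-q_1z)\Omega\,\hat x_1=1$. Since $\hat x_1$ is analytic in $|z|<1/\theta_1$, the function $\Omega$ has no zero in the closed unit disk. In the original numbering,
\begin{equation}\label{resp}
\hat x_i=k_{ij}\,(\zeta+\rho_jh_j\varepsilon)-\frac{\delta_{ij}\varepsilon}{1-q_jz}.
\end{equation}

Now iterate \eqref{lin} backwards. This writes $\bm\xi$ as an $L^2$-convergent sum of responses to the past disturbances, and different stages give orthogonal terms. Therefore $v_i=\sum_jv_{ij}$, where $v_{ij}=\E\sum_nx_{i,n}^2$ and $(\varepsilon,\zeta)$ is the disturbance of stage $j$.

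On the unit circle $\operatorname{Re}(1/h_j)=(1+q_j)/2$ for $z\ne1$, so $2\operatorname{Re}h_j=(1+q_j)|h_j|^2$. It follows that $\E|\zeta+\rho_jh_j\varepsilon|^2=\sigma_j^2+y_j|h_j|^2$. Parseval's identity and \eqref{resp} yield
\begin{equation}\label{off}
\rho_i\alpha_iv_{ij}=a_{ij}\sigma_j^2+b_{ij}y_j,\qquad i\ne j .
\end{equation}

\emph{Step 4: a conservation identity.} Consider the bilinear form
\[
\mathcal E(\bm x,\bm w)=\sum_l\rho_lx_lw_l+\frac{(\bm\rho\cdot\bm x)(\bm\rho\cdot\bm w)}{1-\rho}.
\]
Direct calculation gives $\mathcal E(\bm x,\bm d_i)=-\rho_ix_i$ and $\mathcal E(\bm1,\bm1)=\rho/(1-\rho)$. Hence
\[
\mathcal E(\bar R_i\bm x,\bar R_i\bm x)=\mathcal E(\bm x,\bm x)-\rho_i\alpha_ix_i^2 .
\]
The response in Step 3 tends to zero, so telescoping gives
\[
\sum_i\rho_i\alpha_i\sum_nx_{i,n}^2=\rho_j(1-\rho_j)\varepsilon^2-2\rho_j\varepsilon\zeta+\frac{\rho}{1-\rho}\zeta^2 .
\]
The choice $(\varepsilon,\zeta)=(0,1)$ proves $\sum_ia_{ij}=\rho/(1-\rho)$. Next take expectations for the disturbance of stage $j$, and subtract the terms \eqref{off}. The result is
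\[
\rho_j\alpha_jv_{jj}=\rho_j(1-\rho_j)(\tau_j+\kappa_jv_j)-2\rho_j\chi_j+a_{jj}\sigma_j^2-y_j\sum_{i\ne j}b_{ij}.
\]
Together with \eqref{off} and $v_i=\sum_jv_{ij}$, this is \eqref{flow}.

\emph{Step 5: uniqueness.} Move all unknowns in \eqref{flow} to the left. Column $j$ of the coefficient matrix has off-diagonal entries $-\rho_j^2\kappa_jb_{ij}\le0$. Its sum is
\[
\rho_j(\alpha_j-(1-\rho_j)\kappa_j)=\rho_j\E[1-Q_j^2+\rho_j(1-Q_j)^2]>0 .
\]
The matrix is strictly diagonally dominant by columns, and hence invertible. For constant glue periods $\kappa_i=\chi_i=\tau_i=0$, so $y_i=0$, which gives the last claim.
\end{proof}

The mean waiting times thus depend on the law of $G_i$ only through $\E G_i$, $\E G_i^2$, $\tilde G_i(\nu_i)$, $\tilde G_i(2\nu_i)$ and $\tilde G_i'(\nu_i)$. When the equations \eqref{flow} are added, the terms with $b_{ij}$ cancel, and we get
\[
\sum_i\rho_i\Delta_i=\frac{\rho}{1-\rho}\sum_j\sigma_j^2 .
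\]
By \eqref{EW}, this is the pseudo conservation law of \cite{ABKKR}. Their approximation for $\E W_i$ divides this total by taking $\Delta_i$ proportional to $1+\rho_i$. In our notation it reads
\begin{equation}\label{U}
U_i=\frac{(1+\rho_i)c}{2}+q_im_i+\frac{(1+\rho_i)\,\rho\sum_j\sigma_j^2}{2c(1-\rho)(\rho+\sum_j\rho_j^2)}.
\end{equation}

\subsection{Numerical examples}

In the following cases the service times are exponential and $\nu_i=1$.
\begin{itemize}
\item[(a)] $N=2$, $\bm\lambda=(1,0.5)$, both mean service times $0.45$, exponential switchover times with mean $1$, and $G_i=0.5$.
\item[(b)] $N=3$, $\bm\lambda=(1,1,0.5)$, mean service times $(0.3,0.3,0.1)$, $S_i=1$, and exponential glue periods with mean $0.5$.
\item[(c)] As (b), but with $\lambda_2=2$ and gamma glue periods with shape $1/2$ and scale $5/4$.
\end{itemize}
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Case & $\E W_i$ from Theorem \ref{T4} & Approximation \eqref{U}\\\hline
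(a) & $(21.44,\ 20.34)$ & $(21.49,\ 20.24)$\\
(b) & $(33.65,\ 33.64,\ 32.54)$ & $(33.69,\ 33.69,\ 31.97)$\\
(c) & $(269.2,\ 272.8,\ 268.8)$ & $(262.2,\ 278.0,\ 249.0)$\\\hline
\end{tabular}
\end{center}
Cases (a) and (b) agree with the exact values in row 2 of Table 1 and row 3 of Table 2 of \cite{ABKKR}. (The text of the arXiv version lists $\E B_1=0.45$ for Table 2, but the row corresponds to $0.3$.) In case (c) the glue periods are neither constant nor of phase type, and the approximation is about $7\%$ too low at station 3.

\subsection{Unconstrained choice of the glue periods}

Fix weights $w_i>0$. In \cite{ABKKR}, $\sum_iw_iU_i$ is minimized for a prescribed value of $\sum_ig_i$. The authors note that without this constraint the objective can be nonconvex, and they expect that the minimizer is nevertheless unique. For $N=1$ the objective is convex \cite[Section 2.4]{ABR}. Write $U(\bm g)$ for $\sum_iw_iU_i$ when the glue periods have constant lengths $\bm g=(g_1,\dots,g_N)$.

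\begin{thm}\label{T5}
Assume that all $B_i$ and $S_i$ have finite variances and that $\sum_i\E S_i>0$. Among all glue period distributions with positive means and finite variances, $\sum_iw_iU_i$ has exactly one minimizer. It consists of constant glue periods, and their lengths form the only stationary point of $U$ in $(0,\infty)^N$. For $w_i=\rho_i$, the same choice is the unique minimizer of the exact mean $\sum_i\rho_i\E W_i$.
\end{thm}
\begin{proof}
The reduction to constant glue periods is as in \cite{ABKKR}. For fixed means, \eqref{U} increases with every $q_i$ and increases strictly with every $\Var G_i$. Jensen's inequality gives $q_i\ge e^{-\nu_ig_i}$. So constant glue periods are strictly better than any others with the same means.

For constant glue periods,
\[
U(\bm g)=\sum_iw_i\Big[\frac{(1+\rho_i)c}{2}+\frac{c-g_i}{e^{\nu_ig_i}-1}\Big]+K_0+\frac{K_1}{c},
\]
where $K_0,K_1\ge0$ do not depend on $\bm g$, and $c$ is affine in $\bm g$. Since $c-g_i\ge\sum_j\E S_j>0$, we have $U\to\infty$ when some $g_i$ tends to $0$ or to $\infty$. A minimizer therefore exists, and it is a stationary point.

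Put $\Psi(x,y)=x^2/2+x(x-y)/(e^y-1)$. Then
\[
c\,U=\sum_iw_i\Big[\frac{\Psi(\nu_ic,\nu_ig_i)}{\nu_i^2}+\frac{\rho_ic^2}{2}\Big]+K_0c+K_1 .
\]
The appendix shows that $\Psi$ has a positive definite Hessian on $0<y<x$. Hence $cU$ is strictly convex in $\bm g$.

We finish with the standard argument for a ratio of a convex and an affine function. If $\bm g^*$ is stationary for $U$, then $c\,(U-U(\bm g^*))$ is strictly convex, and both its value and its gradient vanish at $\bm g^*$. It is therefore positive at every other point. So $\bm g^*$ is the strict global minimizer, and there is no second stationary point.

The last claim follows from $\sum_i\rho_iU_i=\sum_i\rho_i\E W_i$.
\end{proof}

\section{Topics for further research}\label{S5}

Theorem \ref{T4} makes the exact objective $\sum_iw_i\E W_i$ explicit for arbitrary weights. We have not shown that its minimizer is unique, or that it consists of constant glue periods, unless the weights are proportional to the loads.

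A second question is how the heavy traffic limits of \cite{ADR} change when the glue periods are random. The matrices $R_i$ then remain random at $\rho=1$, and the recursion \eqref{step} is a natural starting point.

\appendix
\section*{Appendix: Convexity of $\Psi$}

Let $0<y<x$, and put $\beta=1/(e^y-1)$ and $\gamma=\beta(1+\beta)$. Then $\beta'=-\gamma$, $\beta''=\gamma(1+2\beta)$ and $(1+2\beta)^2=1+4\gamma$. Differentiation gives
\[
\Psi_{xx}=1+2\beta,\qquad\Psi_{xy}=-\beta-(2x-y)\gamma,\qquad\Psi_{yy}=x\gamma\big(2+(x-y)(1+2\beta)\big).
\]
Since $\Psi_{xy}^2=4x(x-y)\gamma^2+4x\beta\gamma+(y\gamma-\beta)^2$, we obtain
\[
\Psi_{xx}\Psi_{yy}-\Psi_{xy}^2=x\gamma(2+x-y)-(y\gamma-\beta)^2 .
\]
Now $y\gamma-\beta=\beta(y+y\beta-1)$, where $y+y\beta=y/(1-e^{-y})\ge1$ and $y\beta\le1$. Thus $0\le y\gamma-\beta\le y\beta\le1$, and so $(y\gamma-\beta)^2\le y\gamma<x\gamma$. The determinant is therefore positive. As $\Psi_{xx}>0$, the Hessian is positive definite.

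\end{document}
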